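# Scarf's Rule and Its Variance Adjustments across Several Service Levels: A Stein Phenomenon with Threshold Five

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scarf's ordering rule minimizes the worst-case expected newsvendor cost given the mean and variance of demand. Merzifonluoğlu and Geunes make it less conservative by multiplying the variance by a factor $\kappa\le1$, which they justify by restricting the shape of the distribution. We determine when these rules can be improved with no shape restriction. In our model, one unknown standardized distribution is faced at a compact set $S$ of service levels, and costs are added with known positive weights. We compute a number $V(S)$ such that another rule saves a fixed positive amount over the $\kappa$-adjusted rule, under *every* distribution with the given mean and variance, if and only if $\kappa V(S)>1$. We prove that the supremum of $V(S)$ over sets of $k$ levels is $k/4$ and is not attained. Scarf's rule is therefore always admissible with four or fewer levels, but can be dominated with five. It is also dominated on the interval from 50% to 99%, whatever the weights. For atomless weights on an interval where a rule is dominated, we find the replacement with the largest guaranteed saving. For a natural weighting of a wide symmetric interval, the best replacement for Scarf's rule is exactly the adjusted rule with $\kappa=1/V(S)$. At high service levels, the threshold of five falls to four when four moments are known, and to three when any larger even number is known.

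**Keywords:** Distributionally robust optimization; Newsvendor problem; Scarf's model; Admissibility; Stein phenomenon.

## 1 Introduction

A newsvendor who stocks $Q$ units against a random demand $X$ pays for shortages in proportion to the expected loss function $E[(X-Q)^+]$. If only the mean $\mu$ and variance $v$ are available, a distributionally robust (DR) approach replaces this function by its largest possible value. Scarf [14] solved the resulting problem in closed form, and Gallego and Moon [3] simplified and extended his solution.

Scarf's rule is often called too conservative. The usual responses change either the criterion or the assumptions. Perakis and Roels [12] minimize regret, and Andersson et al. [1] use the maximum entropy distribution. Merzifonluoğlu and Geunes [10] keep Scarf's formula and replace $v$ by $\kappa v$. They find that the adjusted bound with $\kappa=0.75$ or $\kappa=0.663$ remains valid for several common families. They test the resulting rule by fixing a distribution and varying the service level between 50% and 99%.

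That experiment suggests a question. Once costs are added over service levels, can a rule beat Scarf's under *every* distribution with the given mean and variance? If so, how small must $\kappa$ be before the adjusted rule can no longer be beaten in this way?

The closest earlier observation is that Scarf's orders are the quantiles of a Student's t-distribution with infinite variance (Müller and Stoyan [11]). Das et al. [2] extend this heavy-tail property to other moments, and [10] builds its adjustment on the same distribution. The observation concerns service levels that range up to 100%. It does not say whether a given compact set of Scarf's orders can be optimal for a distribution of variance $v$. Li [8] computes worst-case spectral risk measures under mean-variance ambiguity, which also gives the minimax rule for a weighted sum of newsvendor costs. Li et al. [9] treat a risk-averse DR newsvendor. These results compare worst cases, whereas we compare rules distribution by distribution. Iancu and Trichakis [5] show that a robust optimum can be dominated by another robust optimum of the same problem. In our setting the robust order at each service level is unique.

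The effect we find resembles the one discovered by Stein [16] and made explicit by James and Stein [6]. Decisions that are separately minimax and admissible become jointly inadmissible, and shrinkage improves them. Throughout, the same standardized distribution applies at all service levels. Our contributions are: (I) an exact criterion, $\kappa V(S)>1$, for the adjusted rule to be uniformly dominated; (II) the sharp inequality $V(S)<k/4$ for $k$ levels, which gives the threshold of five and the exact robustness cost of admissibility; (III) the best dominating rule for atomless weights on an interval; and (IV) the thresholds at high service levels when more moments are known. To our knowledge, the inadmissibility of Scarf's rule has not been noted before. The general link between dominance and incoherence that we use is classical (Wald [17]; see Predd et al. [13] for the scoring-rule version going back to de Finetti).

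Section 2 sets up the model. Section 3 characterizes the dominated values of $\kappa$, and Section 4 treats finitely many service levels. Section 5 constructs the best improvement, Section 6 considers higher moments, and Section 7 concludes. Proofs are in the Appendix.

## 2 DR Ordering Rules for Several Service Levels

### 2.1 Standardized Costs

Let $c$ be the unit purchase cost, $p>c$ the unit shortage cost, and $\rho=(p-c)/p$ the critical fractile, or service level. Put $Z=(X-\mu)/\sqrt v$ and $x=(Q-\mu)/\sqrt v$. The expected cost is $c\mu+p\sqrt v\,C_\rho(x,Z)$, where

$$C_\rho(x,Z)=E[(Z-x)^+]+(1-\rho)x .$$

We omit the constant $c\mu$ from now on. The minimizers of $C_\rho(\cdot,Z)$ are the $\rho$-quantiles of $Z$, that is, the $x$ with $P(Z<x)\le\rho\le P(Z\le x)$.

Let $\mathcal D$ be the set of distributions on $\mathbb R$ with mean 0 and variance 1. Scarf's bound [14, 3] states that

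$$\sup_{Z\in\mathcal D}E[(Z-x)^+]=L(x):=\tfrac12\left(\sqrt{1+x^2}-x\right).$$

Scarf's rule and the adjusted rule of [10] are, respectively,

$$z(\rho)=\frac{2\rho-1}{2\sqrt{\rho(1-\rho)}},\qquad q^\kappa(\rho)=\sqrt\kappa\,z(\rho),\quad 0<\kappa\le1 .$$

These are the formulas for unbounded demand used in the tests of [10]. Section 3.2 discusses range constraints.

It is convenient to use half the log-odds, $t=t(\rho)=\frac12\ln\frac{\rho}{1-\rho}$. Then

$$z(\rho)=\sinh t,\qquad 1-\rho=\frac{e^{-t}}{2\cosh t},\qquad L(\sinh t)=\frac{e^{-t}}2,\qquad \int_\rho^1z(u)\,du=\sqrt{\rho(1-\rho)}=\frac1{2\cosh t}. \tag{1}$$

The worst-case cost of the order $\sinh s$ is therefore

$$L(\sinh s)+(1-\rho)\sinh s=\frac{\cosh(t-s)}{2\cosh t}. \tag{2}$$

### 2.2 Dominance

Let $w$ be a finite nonzero measure whose support $S$ is a compact subset of $(0,1)$. A *rule* is a bounded measurable function $q:S\to\mathbb R$, with total cost

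$$C_w(q,Z)=\int_S C_\rho(q(\rho),Z)\,w(d\rho).$$

This covers two settings.

- Several products have their own means, variances and costs, and share an unknown standardized distribution. Product $i$ then places weight $p_i\sqrt{v_i}$ at $\rho_i$. Dependence among the demands is irrelevant.
- A single product has random unit costs, which are independent of demand and observed before ordering.

The *guaranteed saving* of $q'$ over $q$ on an ambiguity set $\mathcal F$ is

$$\inf_{Z\in\mathcal F}\,[C_w(q,Z)-C_w(q',Z)].$$

We call $q$ *uniformly dominated* if some $q'$ has a positive guaranteed saving. We call $q$ *admissible* if no rule costs at most as much for all $Z\in\mathcal F$ and strictly less for some. Unless stated otherwise, $\mathcal F=\mathcal D$. Finally, $Z$ *fits* $q$ if $q(\rho)$ is a $\rho$-quantile of $Z$ for every $\rho\in S$.

The following lemma is the form of the classical principle [17, 13] that we need.

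**Lemma 2.1** *Let $\mathcal F$ be a nonempty, convex, weakly compact set of distributions with finite means, and let $q$ be continuous on $S$. Then $q$ is uniformly dominated on $\mathcal F$ if and only if no member of $\mathcal F$ fits $q$.*

## 3 Limits on the Adjustment Parameter

### 3.1 The Variance Required by Scarf's Orders

Define $V(S)$ as the smallest variance of a mean-zero variable that fits Scarf's rule on $S$. For $0<u<1$, let

$$l(u)=\sup\{z(\rho):\rho\in S,\ \rho<u\},\qquad r(u)=\inf\{z(\rho):\rho\in S,\ \rho>u\},$$

with $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$. Let $y_\xi(u)$ be the point of $[l(u),r(u)]$ nearest to $\xi$.

**Lemma 3.1** *There is a $\xi$ with $\int_0^1y_\xi=0$, and for any such $\xi$ we have $V(S)=\int_0^1y_\xi^2$. In particular, if $\bar\rho>\frac12$ and $T=t(\bar\rho)$, then*

$$V([1-\bar\rho,\bar\rho])=T-\frac{1-e^{-2T}}2,\qquad V([\tfrac12,\bar\rho])=\frac T2-\frac{1-e^{-2T}}4+\frac{(1-e^{-T})^2}2. \tag{3}$$

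### 3.2 Dominated Values of the Parameter

**Theorem 3.2** *Let $0<\kappa\le1$, and let $w$ be any weight measure with support $S$.*

*(a) The rule $q^\kappa$ is uniformly dominated if and only if $\kappa V(S)>1$.*

*(b) If $\kappa V(S)<1$, there is a bounded $Z\in\mathcal D$ under which $q^\kappa(\rho)$ is the unique optimal order for every $\rho\in S$. Hence $q^\kappa$ is admissible.*

*(c) Both statements remain true if $\mathcal D$ is restricted to distributions on $[z_a,z_b]$, where $-\infty\le z_a<0<z_b\le\infty$, provided that*

$$\frac{\sqrt\kappa}{|z_a|}<\sqrt{\frac\rho{1-\rho}}<\frac{z_b}{\sqrt\kappa}\ \text{ for all }\rho\in S,\qquad \kappa\left(1+\frac12\ln\frac{|z_a|z_b}\kappa\right)\ge1 .$$

The first condition in (c) says that $S$ lies strictly inside the region where the range-constrained rule of [10] equals $q^\kappa$. The second then holds automatically if $\kappa=1$ or if the range is unbounded, as it is for nonnegative demand.

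The criterion does not depend on the weights, although the dominating rule does. Table 1 evaluates it using Lemma 3.1.

| Service levels $S$ | $V(S)$ | $1/V(S)$ |
|---|---|---|
| $[0.5,\,0.95]$ | 0.796 | 1.256 |
| $\{0.51,0.53,\dots,0.99\}$ | 1.053 | 0.950 |
| $[0.5,\,0.99]$ | 1.306 | 0.766 |
| $[0.5,\,0.999]$ | 1.946 | 0.514 |
| $[0.05,\,0.95]$ | 0.999 | 1.001 |
| $[0.01,\,0.99]$ | 1.803 | 0.555 |
| $[0.001,\,0.999]$ | 2.954 | 0.339 |

Table 1: The rule $q^\kappa$ is uniformly dominated exactly when $\kappa>1/V(S)$.

Scarf's rule is uniformly dominated on the interval tested in [10], and also on the 25-point grid of Table 11 in that paper. The choices $\kappa=0.75$ and $\kappa=0.663$ are admissible on both sets, so no rule improves on them there for all distributions at once.

The conclusion changes if the interval extends to 99.9%. An adjusted bound that is valid for normal demand needs $\kappa\ge2/\pi$, as one sees at $Q=\mu$. Every such rule is uniformly dominated on $[0.5,0.999]$.

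## 4 Finitely Many Service Levels

### 4.1 The Threshold

At a single level close to 1, Scarf's order requires about a quarter of the available variance. Widely separated levels need nearly separate quarters. The next theorem shows that no arrangement needs more, even after paying to keep the mean at zero.

**Theorem 4.1** *If $S$ has $k$ points, then $V(S)<k/4$. For every $k\ge1$, the supremum of $V(S)$ over such sets is $k/4$.*

Combining this with Theorem 3.2 gives the threshold.

**Corollary 4.2** *Let $0<\kappa\le1$. If $\kappa\le4/k$, then $q^\kappa$ is admissible for all weights on at most $k$ service levels. If $\kappa>4/k$, there are $k$ levels on which $q^\kappa$ is uniformly dominated for all positive weights. In particular, Scarf's rule is always admissible with four or fewer levels, and can be uniformly dominated with five.*

Thus $\kappa=0.75$ guarantees admissibility for up to five levels, and $\kappa=0.663$ for up to six.

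### 4.2 An Example with Five Levels

In the following example, the adjusted rules of [10] themselves dominate Scarf's rule.

**Lemma 4.3** *For $i=1,\dots,5$, let $\rho_i=1-10^{-i}$ and $z_i=z(\rho_i)$, with $z_0=0$. Give $\rho_i$ the weight $w_i=(z_i^2-z_{i-1}^2)/z_i$. For $0.31\le\kappa<1$, the guaranteed saving of $q^\kappa$ over Scarf's rule is at least $0.077(1-\sqrt\kappa)$.*

This example uses extreme service levels. Table 1 shows that ordinary levels suffice for dominance when there are more of them.

### 4.3 The Robustness Cost of Admissibility

Call a rule *$\gamma$-robust* if, at every level in $S$, its worst-case cost is at most $\gamma$ times that of Scarf's order. The next lower bound applies to all rules, including those tailored to $S$ and $w$.

**Theorem 4.4** *Let $k\ge5$ and $\gamma_k=\dfrac{k+4}{4\sqrt k}$. On any $k$ levels, the rule $q^{4/k}$ is admissible and $\gamma_k$-robust. For each $1\le\gamma<\gamma_k$, there are $k$ levels on which every $\gamma$-robust rule is uniformly dominated for all positive weights.*

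In the worst case over $k$ levels, no admissible rule is therefore more robust than a simple variance adjustment. Since $\gamma_k\to\infty$, no fixed robustness factor is compatible with admissibility on all finite sets.

## 5 Optimal Improvements

### 5.1 General Weights on an Interval

Suppose $w$ has no atoms and its support is $S=[\rho_1,\rho_2]$. Let $G(x)=w\{\rho:q^\kappa(\rho)\le x\}$. For $\lambda>0$ and $\xi\in\mathbb R$, define $q_{\lambda,\xi}(\rho)$ as the unique solution $x$ of

$$G(x)+\lambda(x-\xi)=G(q^\kappa(\rho)). \tag{4}$$

This rule moves each order toward $\xi$. Let $\tilde U$ be a uniform variable on $(0,1)$ projected onto $S$.

**Theorem 5.1** *In this setting, suppose $\kappa V(S)>1$. There exist $\lambda>0$ and $\xi$ such that $Z^*=q_{\lambda,\xi}(\tilde U)$ belongs to $\mathcal D$. For such a pair, $q^*=q_{\lambda,\xi}$ has the largest guaranteed saving over $q^\kappa$ among all rules, and is unique up to $w$-null sets. This saving equals*

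$$\Delta=C_w(q^\kappa,Z^*)-C_w(q^*,Z^*)=\min_{Z\in\mathcal D}\Big[C_w(q^\kappa,Z)-\min_qC_w(q,Z)\Big]>0 .$$

The number $\Delta$ is thus also a sharp lower bound on the total optimality gap of $q^\kappa$, valid for every distribution in $\mathcal D$.

### 5.2 Symmetric Intervals

Now let $S=[1-\bar\rho,\bar\rho]$. We measure the cost at each level relative to Scarf's worst-case cost $\sqrt{\rho(1-\rho)}$, and spread the levels uniformly in log-odds:

$$w(d\rho)=\frac{dt(\rho)}{\sqrt{\rho(1-\rho)}}. \tag{5}$$

**Theorem 5.2** *Let $w$ be given by (5) on $S=[1-\bar\rho,\bar\rho]$, and write $V=V(S)$ and $\bar z=z(\bar\rho)$. For every $Z\in\mathcal D$,*

$$C_w(q^\kappa,Z)=\sqrt\kappa\,V+\frac{1-E\big[((|Z|-\sqrt\kappa\,\bar z)^+)^2\big]}{\sqrt\kappa}. \tag{6}$$

*If $V>1$, the following hold.*

*(a) For $0<\kappa\le1$, the rule $q^\kappa$ costs no more than Scarf's rule for all $Z\in\mathcal D$ if and only if $\kappa\ge V^{-2}$. Its guaranteed saving is then $(1-\sqrt\kappa)(V-1/\sqrt\kappa)$.*

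*(b) Among all rules, the largest guaranteed saving over Scarf's rule is $(\sqrt V-1)^2$. Up to null sets, only $q^{1/V}$ attains it.*

*(c) For every $Z\in\mathcal D$, we have $C_w(q^{1/V},Z)\le\frac{2\sqrt V}{V+1}\,C_w(z,Z)$. No rule achieves a smaller factor.*

The condition $V>1$ holds for $\bar\rho\ge0.951$. On $[0.01,0.99]$, both values of $\kappa$ proposed in [10] beat Scarf's rule for every distribution. The best value, $\kappa\approx0.555$, always lowers $C_w$ by at least 4.1%. On $[0.001,0.999]$, the best guaranteed reduction exceeds 13%.

For these weights, Theorem 5.2 derives the rule of [10] without any shape assumption. That $q^{1/V}$ also minimizes the worst-case total cost follows from [8]. The comparison with Scarf's rule under each distribution is what is new here.

## 6 Ambiguity Sets with Higher Moments

One might expect more moment information to remove the effect. At high service levels, it lowers the threshold instead.

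Let $\mathcal M$ be the set of distributions on $\mathbb R$ with given moments $m_1,\dots,m_{2n}$, and put $m_0=1$. Assume that the matrix $(m_{i+j})_{0\le i,j\le n}$ is positive definite, as it is for any continuous distribution. Fix a DR rule for $\mathcal M$, that is, a minimizer $q(\rho)$ of $\sup_{Z\in\mathcal M}C_\rho(\cdot,Z)$ for each $\rho\in(0,1)$.

**Theorem 6.1** *Let $H=\left(\frac{2n}{2n-1}\right)^{2n}$.*

*(a) If $k>H$, then above any $\rho_0<1$ there are $k$ levels on which $q$ is uniformly dominated on $\mathcal M$ for all positive weights.*

*(b) If $k<H$, there is a $\rho_0<1$ such that, on any $k$ levels above $\rho_0$, the rule $q$ is optimal for some member of $\mathcal M$. It is then not uniformly dominated.*

The number $H$ is the constant in Hardy's inequality for the exponent $2n$. It equals $256/81$ for $n=2$ and lies between $e$ and 3 for all $n\ge3$. At high service levels, the threshold is therefore four when skewness and kurtosis are also known, and three when $2n\ge6$ moments are known. We make no claim about lower service levels for $n\ge2$.

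## 7 Conclusion

When one standardized distribution is faced at enough service levels, Scarf's rule is conservative in a precise sense: another rule has a lower total cost under every distribution in Scarf's own ambiguity set. Five suitably placed levels are enough, and four never are. A variance adjustment escapes uniform dominance exactly when $\kappa\le1/V(S)$.

The common distribution is essential. If each of finitely many products may have its own standardized distribution, Theorem 3.2(b) applies to each separately, and Scarf's rule is admissible. The improvement also concerns total cost, and need not hold at each level. Future work could determine the thresholds under shape constraints, and under higher moments at moderate service levels.

## References

[1] J. Andersson, K. Jörnsten, S.L. Nonås, L. Sandal, and J. Ubøe. A maximum entropy approach to the newsvendor problem with partial information. *European Journal of Operational Research*, 228(1):190–200, 2013.

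[2] B. Das, A. Dhara, and K. Natarajan. On the heavy-tail behavior of the distributionally robust newsvendor. *Operations Research*, 69(4):1077–1099, 2021.

[3] G. Gallego and I. Moon. The distribution free newsboy problem: Review and extensions. *Journal of the Operational Research Society*, 44(8):825–834, 1993.

[4] W. Hürlimann. Analytical bounds for two value-at-risk functionals. *ASTIN Bulletin*, 32(2):235–265, 2002.

[5] D.A. Iancu and N. Trichakis. Pareto efficiency in robust optimization. *Management Science*, 60(1):130–147, 2014.

[6] W. James and C. Stein. Estimation with quadratic loss. In *Proceedings of the Fourth Berkeley Symposium*, volume 1, pages 361–379, 1961.

[7] S. Karlin and W.J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

[8] J.Y.-M. Li. Closed-form solutions for worst-case law invariant risk measures with application to robust portfolio optimization. *Operations Research*, 66(6):1533–1541, 2018.

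[9] J.Y.-M. Li, T. Mao, and R. Valimoradi. Reconciling risk-aversion paradoxes in the distribution-free newsvendor problem: Scarf's rule meets dual utility. arXiv:2507.10735, 2025.

[10] Y. Merzifonluoğlu and J. Geunes. Adjusted distributionally robust bounds on expected loss functions. Preprint, May 2022.

[11] A. Müller and D. Stoyan. *Comparison Methods for Stochastic Models and Risks*. Wiley, 2002.

[12] G. Perakis and G. Roels. Regret in the newsvendor model with partial information. *Operations Research*, 56(1):188–203, 2008.

[13] J.B. Predd, R. Seiringer, E.H. Lieb, D.N. Osherson, H.V. Poor, and S.R. Kulkarni. Probabilistic coherence and proper scoring rules. *IEEE Transactions on Information Theory*, 55(10):4786–4792, 2009.

[14] H. Scarf. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, pages 201–209. Stanford University Press, 1958.

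[15] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1):171–176, 1958.

[16] C. Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In *Proceedings of the Third Berkeley Symposium*, volume 1, pages 197–206, 1956.

[17] A. Wald. *Statistical Decision Functions*. Wiley, 1950.

## A Appendix

### A.1 Proof of Lemma 2.1

If $Z$ fits $q$, then no rule costs less under $Z$, so $q$ is not uniformly dominated.

Conversely, let $D(q',Z)=C_w(q,Z)-C_w(q',Z)$. For fixed $q'$, this is the expectation of a bounded continuous function of $Z$. It is thus affine and weakly continuous in the distribution. For fixed $Z$, it is concave in $q'$ and continuous in the supremum norm. Sion's theorem [15] allows the interchange of extrema for a separately continuous concave-convex function on convex sets, one of which is compact. Hence

$$\sup_{q'}\min_{Z\in\mathcal F}D(q',Z)=\min_{Z\in\mathcal F}\sup_{q'}D(q',Z).$$

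The minimum on the right is attained, by lower semicontinuity.

Suppose $Z$ does not fit $q$. The set of $\rho\in S$ with $P(Z<q(\rho))>\rho$ or $P(Z\le q(\rho))<\rho$ is nonempty and relatively open, so it has positive weight. Taking $q'$ to be the quantile function of $Z$ gives $D(q',Z)>0$. If no member of $\mathcal F$ fits $q$, the right side is therefore positive. ∎

### A.2 Proof of Lemma 3.1

A variable with quantile function $y$ fits $z$ if and only if $y(\rho-)\le z(\rho)\le y(\rho+)$ on $S$. This is equivalent to $l\le y\le r$ on $(0,1)$.

Each $y_\xi$ is bounded and nondecreasing, and satisfies these constraints. Its integral is continuous in $\xi$ and tends to $\pm\infty$ as $\xi\to\pm\infty$, so it vanishes for some $\xi$. For any feasible $y$ with integral zero,

$$\int y^2=\int(y-\xi)^2-\xi^2\ge\int(y_\xi-\xi)^2-\xi^2=\int y_\xi^2 .$$

To obtain (3), let $h=\min\{z^+,\sinh T\}$. By (1),

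$$\int h=L(0)-L(\sinh T)=\frac{1-e^{-T}}2,\qquad \int h^2=\int_0^Te^{-t}\sinh t\,dt=\frac T2-\frac{1-e^{-2T}}4 .$$

For the symmetric interval, take $\xi=0$, which gives $V=2\int h^2$. For $[\frac12,\bar\rho]$, take $\xi=-(1-e^{-T})$. Then $y_\xi=\xi$ on $(0,\frac12)$ and $y_\xi=h$ on $(\frac12,1)$, so $V=\int h^2+\xi^2/2$. ∎

### A.3 Proof of Theorem 3.2

Let $\overline{\mathcal D}$ be the set of distributions with mean 0 and variance at most 1. It is convex and tight, and it is weakly closed by uniform integrability and Fatou's lemma. If $\kappa V(S)>1$, no member of $\overline{\mathcal D}$ fits $q^\kappa$. By Lemma 2.1, $q^\kappa$ is uniformly dominated on $\overline{\mathcal D}$, and hence on each of its subsets.

For the remaining cases, let $Y$ have the quantile function $y_\xi$ of Lemma 3.1. If $\kappa V(S)=1$, then $\sqrt\kappa\,Y\in\mathcal D$ fits $q^\kappa$, so $q^\kappa$ is not uniformly dominated.

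Suppose $\kappa V(S)<1$. Put $\rho_1=\min S$, $\rho_2=\max S$ and $t_i=t(\rho_i)$. Choose $s_1<t_1$ and $s_2>t_2$ with

$$\kappa\left(1+\frac{s_2-s_1}2\right)\ge1,$$

and define $u_i$ by $t(u_i)=s_i$. Let $Y'$ have quantile function equal to $-e^{-s_1}$ below $u_1$, to $z$ on $[u_1,u_2]$, and to $e^{s_2}$ above $u_2$. This is the censored t-distribution of [4, 10].

By (1), the two constants are the averages of $z$ on their intervals, so $E[Y']=0$. Since $z(u)^2=\frac1{4u(1-u)}-1$,

$$\operatorname{Var}Y'=(1-u_1)+\left[\frac{s_2-s_1}2-(u_2-u_1)\right]+u_2=1+\frac{s_2-s_1}2 .$$

Some mixture of the distributions of $\sqrt\kappa\,Y$ and $\sqrt\kappa\,Y'$, with positive weight on the latter, therefore has variance 1. For $\rho\in S$, the order $q^\kappa(\rho)$ is optimal for the first distribution and uniquely optimal for the second. It is thus uniquely optimal for the mixture. This proves (a) and (b).

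For (c), we first show that $-e^{-t_1}\le Y\le e^{t_2}$. The smallest value of $Y$ is $\min\{\xi,z(\rho_1)\}$, and $z(\rho_1)>-e^{-t_1}$. If $\xi<z(\rho_1)$, then $y_\xi=\xi$ below $\rho_1$ and $y_\xi=l\le z$ above it. Hence $0\le\xi\rho_1+\sqrt{\rho_1(1-\rho_1)}$, which gives $\xi\ge-e^{-t_1}$. The upper bound is symmetric.

The hypotheses of (c) allow us to choose $s_1\ge\ln(\sqrt\kappa/|z_a|)$ and $s_2\le\ln(z_b/\sqrt\kappa)$. Both $\sqrt\kappa\,Y$ and $\sqrt\kappa\,Y'$ then lie in $[z_a,z_b]$, so the arguments above apply. A dominating rule can also be projected onto this range without raising its cost. ∎

### A.4 Proof of Theorem 4.1

**Sharpness.** Suppose $Z$ fits a rule $q$ that is positive at levels $\rho_1<\dots<\rho_k$, and put $\rho_{k+1}=1$. The quantile function of $Z$ is at least $q(\rho_i)$ on $(\rho_i,\rho_{i+1})$, so

$$E[Z^2]\ge\sum_{i=1}^k(\rho_{i+1}-\rho_i)\,q(\rho_i)^2. \tag{A.1}$$

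Take $q=z$ and $\rho_i=1-\varepsilon^i$. Since $(1-\rho)z(\rho)^2=(2\rho-1)^2/(4\rho)$, the sum tends to $k/4$ as $\varepsilon\to0$.

**Notation for the upper bound.** Replacing $S$ by $1-S$ if necessary, assume that $\xi=-\beta\le0$ in Lemma 3.1. Call a level *low* if $z(\rho)\le-\beta$, *middle* if $-\beta<z(\rho)\le0$, and *high* if $z(\rho)>0$.

Let the high levels be $\rho_1<\dots<\rho_n$, where $n=0$ is allowed. Write $z_i=z(\rho_i)$, $z_0=0$ and $x_i=1-\rho_i$. With $h=l^+$, define

$$M=\int h=\sum_{i=1}^nx_i(z_i-z_{i-1}),\qquad N=\frac n4-\int h^2=\sum_{i=1}^n\Big[\tfrac14-x_i(z_i^2-z_{i-1}^2)\Big].$$

Put $\eta=1-2M$. Since $M<\int z^+=\frac12$, we have $0<\eta\le1$.

**Step 1: two lower bounds on $N$.** We claim that

$$N\ge2M^2\quad\text{and}\quad N\ge\frac{M^2}{2\eta}, \tag{A.2}$$

with strict inequalities if $n\ge1$. The case $n=0$ is trivial, so let $n\ge1$.

For $t>0$, (1) gives

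$$(1-\rho)\big(z(\rho)^2+\tfrac12\big)=\frac{e^t+e^{-3t}}{4(e^t+e^{-t})}<\frac14. \tag{A.3}$$

Thus $N>\sum_ix_i(z_{i-1}^2+\frac12)$. By the Cauchy–Schwarz inequality,

$$M^2<N\sum_iR_i,\qquad R_i=\frac{x_i(z_i-z_{i-1})^2}{z_{i-1}^2+\frac12}.$$

We bound $\sum_iR_i$ in two ways. First, (A.3) and $(z_i-z_{i-1})^2\le z_i^2-z_{i-1}^2$ give

$$R_i\le\frac14\left(\frac1{z_{i-1}^2+\frac12}-\frac1{z_i^2+\frac12}\right),$$

so $\sum_iR_i\le\frac12$.

Second, write $z_{i-1}=\sinh s$ and $z_i=\sinh t$, with $0\le s<t$. By (2),

$$B_i:=L(z_{i-1})-L(z_i)-x_i(z_i-z_{i-1})=\frac{\sinh^2\frac{t-s}2}{\cosh t}.$$

Using $\sinh t-\sinh s=2\cosh\frac{t+s}2\sinh\frac{t-s}2$, we obtain

$$R_i=4B_i\,\frac{e^{-t}\cosh^2\frac{t+s}2}{\cosh2s}\le4B_i .$$

The inequality holds because $e^{-t}\cosh^2\frac{t+s}2=\frac14(e^{s/2}+e^{-t-s/2})^2\le\cosh^2\frac s2\le\cosh2s$. Since $\sum_iB_i=\frac12-L(z_n)-M\le\eta/2$, we get $\sum_iR_i\le2\eta$. This proves (A.2).

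**Step 2: decomposition of $V(S)$.** By Lemma 3.1,

$$V(S)=\int(y_\xi+\beta)^2-\beta^2=I+J,$$

where

$$I=\int\big((-\beta-r)^+\big)^2,\qquad J=\int\big((l+\beta)^+\big)^2-\beta^2 .$$

Only low levels contribute to $I$. A low level $\rho$ contributes at most

$$\rho\,(z(\rho)+\beta)^2\le\rho\,z(\rho)^2=\frac{(1-2\rho)^2}{4(1-\rho)}<\frac14 .$$

Since $l\le h$, and $h$ vanishes on $(0,\frac12)$,

$$J\le\frac n4-N+2\beta M-\frac{\beta^2}2+\int_0^{1/2}\big((l+\beta)^+\big)^2. \tag{A.4}$$

**Step 3: no middle level.** In this case the last integral vanishes. Hence $J\le n/4-N+2M^2\le n/4$, strictly if $n\ge1$. There is at least one low or high level, so $V(S)<k/4$.

**Step 4: at least one middle level.** It now suffices to prove $J<(n+1)/4$. We use $l\le z$ and the identity

$$\int_0^{1/2}\big((z+\beta)^+\big)^2=\frac{\beta^2}2-\beta+2\int_0^\beta L(x)\,dx .$$

Both sides vanish at $\beta=0$ and have derivative $\beta-1+2L(\beta)$. Substituting into (A.4) gives

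$$J-\frac n4\le-N+\int_0^\beta(2L(x)-\eta)\,dx .$$

The function $2L$ decreases from 1 to 0 on $[0,\infty)$, with inverse $y\mapsto(1-y^2)/(2y)$. The last integral is therefore at most

$$\int_\eta^1\frac{1-y^2}{2y}\,dy=-\frac12\ln\eta-\frac{1-\eta^2}4 .$$

By (A.2), $N\ge(1-\eta)^2/(8\eta)$. Hence

$$J-\frac n4\le f(\eta):=-\frac12\ln\eta-\frac{1-\eta^2}4-\frac{(1-\eta)^2}{8\eta}.$$

Finally, $f'(\eta)=(1-4\eta)(1-\eta^2)/(8\eta^2)$. The maximum of $f$ on $(0,1]$ is thus $f(\frac14)=\ln2-\frac{33}{64}<\frac14$. ∎

### A.5 Proof of Lemma 4.3

Put $\theta=\sqrt\kappa\ge0.55$. The saving under $Z$ is $(1-\theta)A-E[\phi(Z)]$, where

$$A=\sum_{i=1}^510^{-i}(z_i^2-z_{i-1}^2),\qquad \phi(y)=\sum_{i=1}^5w_i\big[(y-\theta z_i)^+-(y-z_i)^+\big].$$

The numbers $a_i=10^{-i}z_i^2=(2\rho_i-1)^2/(4\rho_i)$ increase with $i$. They exceed $0.1777$, $0.2425$, $0.2492$, $0.2499$ and $0.2499$, respectively. Hence

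$$A=0.9(a_1+a_2+a_3+a_4)+a_5>1.077,\qquad z_{i-1}^2\le z_i^2/10 .$$

The intervals $[\theta z_i,z_i]$ are therefore disjoint, and $\phi(z_i)=(1-\theta)z_i^2$. The function $\phi$ vanishes to the left of the first interval, and is constant between the intervals and after the last.

On the $i$th interval, $\phi$ has slope $w_i\ge0.9z_i\ge2(1-\theta)z_i$. It thus lies below the tangent to $(1-\theta)y^2$ at $z_i$. Consequently $\phi(y)\le(1-\theta)y^2$ everywhere, and the saving is at least $(1-\theta)(A-1)$. ∎

### A.6 Proof of Theorem 4.4

By (2), for $\delta\ge0$, a rule is $\cosh\delta$-robust if and only if

$$\sinh(t-\delta)\le q(\rho)\le\sinh(t+\delta)\quad\text{on }S.$$

Let $\delta_k=\ln(\sqrt k/2)$, so that $\gamma_k=\cosh\delta_k$ and $q^{4/k}=e^{-\delta_k}\sinh t$. For $t\ge0$ we have $\sinh(t-\delta_k)\le e^{-\delta_k}\sinh t\le\sinh t$, and the case $t<0$ is symmetric. Thus $q^{4/k}$ is $\gamma_k$-robust. It is admissible by Corollary 4.2.

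Now let $\gamma=\cosh\delta$ with $0\le\delta<\delta_k$, and take $\rho_i=1-\varepsilon^i$ with $\varepsilon$ small. By (A.1), a variable that fits any $\gamma$-robust rule has second moment at least

$$\sum_{i=1}^k(\rho_{i+1}-\rho_i)\sinh^2(t(\rho_i)-\delta).$$

As $\varepsilon\to0$, this tends to $ke^{-2\delta}/4>1$. For small $\varepsilon$, Lemma 2.1 applied to $\overline{\mathcal D}$ shows that every such rule is uniformly dominated. ∎

### A.7 Proof of Theorem 5.1

Write $\omega=w(S)$ and $W(\rho)=w([\rho_1,\rho])=G(q^\kappa(\rho))$. The function $W$ is continuous and strictly increasing on $S$.

**Existence.** By (4), $q_{\lambda,\xi}(\rho)$ is jointly continuous in $(\lambda,\xi,\rho)$ and strictly increasing in $\xi$ and $\rho$. Moreover,

$$|q_{\lambda,\xi}-\xi|\le\omega/\lambda,\qquad q_{\lambda,\xi}(\rho_1)\le\xi\le q_{\lambda,\xi}(\rho_2).$$

For each $\lambda$ there is thus a unique $\xi(\lambda)$ for which $q_{\lambda,\xi}(\tilde U)$ has mean zero, and $\xi(\lambda)$ is continuous. Denote the corresponding rule by $q_\lambda$. The variance of $q_\lambda(\tilde U)$ is continuous in $\lambda$ and tends to 0 as $\lambda\to\infty$.

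Suppose this variance never equals 1, so that it always stays below 1. Since $\tilde U$ has atoms at both endpoints, $q_\lambda$ and $\xi(\lambda)$ are then uniformly bounded. As $\lambda\to0$, (4) gives $G(q_\lambda(\rho))\to W(\rho)$. Hence $q_\lambda(\rho)\to q^\kappa(\rho)$ for $\rho_1<\rho<\rho_2$. Along a subsequence, the values at the endpoints also converge.

By bounded convergence, the limiting variable has mean 0 and variance at most 1. Its quantile function equals $q^\kappa$ on $(\rho_1,\rho_2)$, so it fits $q^\kappa$. This contradicts $\kappa V(S)>1$.

**Optimality.** The saving of $q^*$ under $Z$ is $E[g(Z)]$, where

$$g(y)=\int_S\big[(y-q^\kappa)^+-(y-q^*)^++(1-\rho)(q^\kappa-q^*)\big]\,w(d\rho).$$

We have $g'(y)=G(y)-w\{q^*\le y\}$. Let $K(y)=G(y)+\lambda(y-\xi)$. By (4), $q^*(\rho)\le y$ if and only if $W(\rho)\le K(y)$. Hence

$$\frac d{dy}\Big[g(y)+\frac\lambda2(y-\xi)^2\Big]=K(y)-\min\{K(y)^+,\omega\}.$$

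This derivative is negative below $q^*(\rho_1)$, zero on $[q^*(\rho_1),q^*(\rho_2)]$, and positive above $q^*(\rho_2)$. The bracketed function is therefore minimal on the support of $Z^*$. Since $E[(Z-\xi)^2]=1+\xi^2$ throughout $\mathcal D$,

$$E[g(Z)]\ge E[g(Z^*)]=\Delta\qquad\text{for all }Z\in\mathcal D .$$

The quantile function of $Z^*$ is continuous, so $q^*(\rho)$ is its unique optimal order at each $\rho\in S$. A rule that differs from $q^*$ on a set of positive weight thus saves less than $\Delta$ under $Z^*$.

The optimality gap of $q^\kappa$ under any $Z\in\mathcal D$ is at least $E[g(Z)]\ge\Delta$, with equality at $Z^*$. Theorem 3.2(a) gives $\Delta>0$. ∎

### A.8 Proof of Theorem 5.2

Put $\theta=\sqrt\kappa$ and $T=t(\bar\rho)$. By (1), $w=2\cosh t\,dt=2\,dz$. The levels above $\frac12$ contribute

$$2\int_0^{\bar z}E[(Z-\theta x)^+]\,dx+\theta\int_0^Te^{-t}\sinh t\,dt=\frac{E[(Z^+)^2]-E[((Z-\theta\bar z)^+)^2]}\theta+\frac{\theta V}2 .$$

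Since $E[Z]=0$, we have $C_{1-\rho}(-x,Z)=C_\rho(x,-Z)$. The levels below $\frac12$ thus contribute the same expression for $-Z$. Adding the two proves (6).

(a) Let $\psi(x)=E[((|Z|-x)^+)^2]$, which is nonnegative and nonincreasing. By (6),

$$C_w(z,Z)-C_w(q^\kappa,Z)=(1-\theta)\Big(V-\frac1\theta\Big)+\frac{\psi(\theta\bar z)}\theta-\psi(\bar z)\ge(1-\theta)\Big(V-\frac1\theta\Big).$$

Equality holds whenever $|Z|\le\theta\bar z$. By (3), $V<T<\bar z$. For $\theta\ge1/V$, equality therefore holds when $Z=\pm1$ with equal probabilities.

For this $Z$, the saving is concave in $\theta$, zero at $1/V$, and positive on $(1/V,1)$. It is thus negative for $\theta<1/V$.

(b) By (a), $q^{1/V}$ has guaranteed saving $(\sqrt V-1)^2$. By Lemma 3.1, $Z^*=z(\tilde U)/\sqrt V$ belongs to $\mathcal D$. It satisfies $|Z^*|\le\bar z/\sqrt V$, so the saving under $Z^*$ is exactly this amount. Up to null sets, $q^{1/V}$ is the only optimal rule under $Z^*$. Every other rule therefore saves less.

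(c) Write $\psi_0=\psi(\bar z)\in[0,1]$. By (6),

$$\frac{C_w(q^{1/V},Z)}{C_w(z,Z)}\le\frac{\sqrt V\,(2-\psi_0)}{V+1-\psi_0}\le\frac{2\sqrt V}{V+1}.$$

Equality holds under $Z^*$, for which $q^{1/V}$ is optimal. ∎

### A.9 Proof of Theorem 6.1

Put $\alpha=2n$. Let $P$ be the monic polynomial of degree $n$ that minimizes $E[P(Z)^2]$, and let $\delta>0$ be the minimum. Both depend only on the given moments.

**Step 1: an upper bound on tails.** The weak closure $\overline{\mathcal M}$ is convex and weakly compact, and its members satisfy $E[P(Z)^2]\le\delta$. Since $P(y)^2/y^\alpha\to1$ as $y\to\infty$,

$$\limsup_{x\to\infty}\ \sup_{Z\in\overline{\mathcal M}}E\big[Z^\alpha\mathbf 1_{\{Z\ge x\}}\big]\le\delta. \tag{A.5}$$

**Step 2: every smaller tail can occur.** Fix $0<\eta<\delta$. We show that, for some $B$, every finitely supported measure $\nu$ on $(B,\infty)$ with $\int y^\alpha d\nu\le\eta$ is the restriction to $(B,\infty)$ of a member of $\mathcal M$.

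We use the classical fact [7] that a vector $(m_1,\dots,m_{2n})$ with a positive definite Hankel matrix is the moment vector of a finitely supported distribution. Such vectors form an open set, so each lies in the interior of a simplex of such vectors. By mixing the distributions at the vertices, all nearby vectors are realized on one bounded interval.

Lowering $m_\alpha$ by any $s\in[0,\eta]$ preserves positive definiteness. Indeed, it lowers the expected square of each monic polynomial of degree $n$ by $s<\delta$, and does not affect lower degrees. By compactness, a neighborhood of this segment of moment vectors is realized on one interval $[-B_0,B_0]$.

For $0\le j<\alpha$ we have $\int y^jd\nu\le\eta B^{j-\alpha}$. For large $B\ge B_0$, the vector with entries

$$\frac{m_j-\int y^jd\nu}{1-\nu(\mathbb R)},\qquad j=1,\dots,\alpha,$$

therefore lies in that neighborhood. If $\pi$ realizes it on $[-B_0,B_0]$, then $(1-\nu(\mathbb R))\pi+\nu$ is the required member of $\mathcal M$.

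**Step 3: the DR order.** The asymptotics in this step parallel those obtained in [2] for the first and $\alpha$th moments. Let $A=(\alpha-1)^{\alpha-1}/\alpha^\alpha$. For $x>0$,

$$(y-x)^+\le Ax^{1-\alpha}y^\alpha\mathbf 1_{\{y\ge x\}},$$

with equality at $y=\alpha x/(\alpha-1)$. We use (A.5) for an upper bound, and Step 2 with one atom at this point for a lower bound. Letting $\eta\uparrow\delta$ gives

$$\sup_{Z\in\mathcal M}E[(Z-x)^+]\sim\delta Ax^{1-\alpha}\qquad(x\to\infty).$$

Substitute $x=s\,(\delta/(1-\rho))^{1/\alpha}$ in the worst-case cost, and divide by $\delta^{1/\alpha}(1-\rho)^{1-1/\alpha}$. The result is convex in $s\in\mathbb R$. As $\rho\to1$, it converges for each $s>0$ to $As^{1-\alpha}+s$, whose unique minimizer satisfies $s^\alpha=1/H$. By convexity the minimizers converge. Hence $q(\rho)\to\infty$ and

$$(1-\rho)\,q(\rho)^\alpha\to\delta/H. \tag{A.6}$$

Comparing the optimality inequalities at two levels also shows that $q$ is nondecreasing.

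**Step 4: proof of (a).** Take $\rho_i=1-\varepsilon^i$ for $i\le k$, and $\rho_{k+1}=1$. If $Z$ fits $q$ and $\varepsilon$ is small, then

$$E\big[Z^\alpha\mathbf 1_{\{Z\ge q(\rho_1)\}}\big]\ge\sum_{i=1}^k(\rho_{i+1}-\rho_i)\,q(\rho_i)^\alpha .$$

By (A.6), the sum tends to $k\delta/H>\delta$. By (A.5), no member of $\overline{\mathcal M}$ fits $q$ when $\varepsilon$ is small enough. Lemma 2.1 gives uniform dominance on $\overline{\mathcal M}$, and hence on $\mathcal M$.

**Step 5: proof of (b).** Choose $\eta\in(k\delta/H,\delta)$, with $B$ as in Step 2. By (A.6), there is a $\rho_0<1$ above which $q(\rho)>B$ and $(1-\rho)q(\rho)^\alpha\le\eta/k$.

Given $\rho_0<\rho_1<\dots<\rho_k<\rho_{k+1}=1$, let $\nu$ place mass $\rho_{i+1}-\rho_i$ at $q(\rho_i)$. Then $\int y^\alpha d\nu\le\eta$, so Step 2 completes $\nu$ to a member of $\mathcal M$. Its quantile function is at most $B$ on $(0,\rho_1)$ and equals $q(\rho_i)$ on $(\rho_i,\rho_{i+1})$. It therefore fits $q$. ∎
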